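\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\enspace}
\newcommand{\lr}{\operatorname{lr}}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\Ler}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Polylogarithmic Leray Completions and Chain Labels for Sign Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Leray number of a simplicial complex plays the role of dimension in
Helly-type theorems. We prove that the literal complex of every class of $m$
concepts on $n$ points extends, without joining two opposite literals, to a
complex of Leray number less than $468\ln^2(4m)\ln(2n)$. Completions defined by
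coordinate thresholds were known to require a polynomial Leray number. In
geometric terms, every $N\times N$ sign matrix can be represented in dimension
$O(\log^3N)$ once convex sets are replaced by sets with contractible
intersections, whereas convex sets can require dimension $\Omega(N)$. We also
prove the first polylogarithmic bound on the chain-label number: every class has
a deterministic consistent learner that depends only on the version space and
changes its hypothesis $O(\log^4m\log^2n)$ times. Both results come from one
estimate for matrix games. Adding a small constant to each row leaves only
polylogarithmically many best responses against every mixed strategy. We
determine this number up to a power of $\log\log N$.
\end{abstract}

\section{Introduction}
Suppose the rows of a sign matrix are placed as points of $\R^d$ so that, for
each column, the positive rows and the negative rows lie in two disjoint convex
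sets. Up to an additive one, the least such $d$ is the sign rank. A
representation of this kind supplies a low-dimensional space of hypotheses. It
also constrains the intersections of the sets, which obey Helly's theorem and
its refinements.

The recent topological theory of sign matrices concerns the first property.
Frick, Hosseini, and Vasileuski~\cite{FHV} bound sign rank from below by an
equivariant index. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT}
place the list replicability number $\lr$ between the two, up to a factor of
two. Zhang~\cite{Z} proves that $\lr(C)=O(\log m\log n)$ for every class $C$ of
$m$ concepts on $n$ points, so every matrix has a low-dimensional model.

The second property is measured by the Leray number. Zhang shows that a
\emph{completion} of $C$ with small Leray number gives a small list number, and
so does a labeling of version spaces with few labels along chains. The general
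bound of~\cite{Z} supplies neither object. Indeed, every completion defined by
coordinate thresholds can have polynomial Leray number~\cite[Theorem 17.1]{Z},
and a general bound for chain labels is left open~\cite[Section 6]{Z}. We show
that both objects always exist with polylogarithmic parameters.

\subsection{Main results}
Write $\Ler(K)$ for the Leray number of a complex $K$, and $\lc(C)$ for the
least Leray number of a completion of $C$. Section~\ref{sec:defs} has the
definitions. Our first theorem applies to all finite simplicial complexes.

\begin{theorem}[Leray completion]\label{thm:main}
Let $K$ be the simplicial complex generated by $m\ge1$ subsets of $[N]$, where
$N\ge2$. For an integer $w\ge1$ put
\[
 D=\lfloor117\,w^2\ln^2(4m)\ln N\rfloor-1.
\]
There is a complex $K'\supseteq K$ on $[N]$ that has the same faces of size at
most $w$ as $K$ and satisfies $\Ler(K')\le D$. It has at most $m^{D+1}(N+1)^D$
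facets. In particular, every class $C$ of $m$ concepts on $n$ points satisfies
\[
 \lc(C)<468\ln^2(4m)\ln(2n).
\]
\end{theorem}

The Hanner matrices of~\cite[Theorem 1.2]{Z} have $\lc=\Omega(\log^2N)$ at size
$N\times N$. So the bound is within one logarithmic factor of optimal. The
completion is the intersection pattern of an actual family of sets.

\begin{theorem}[Representation by contractible sets]\label{thm:good}
Let $C$ have $m$ concepts on $n$ points. For some $d<936\ln^2(4m)\ln(2n)$ there
are points $p_c\in\R^d$, $c\in C$, and open sets
$U_{j,+},U_{j,-}\subseteq\R^d$, $j\in[n]$, such that
\[
 U_{j,+}\cap U_{j,-}=\varnothing,\qquad c_j=s\ \Longrightarrow\ p_c\in U_{j,s},
\]
and every nonempty intersection of one or more of these $2n$ sets is
contractible.
\end{theorem}

With convex sets one needs $d\ge\sqrt N-1$ for a Hadamard matrix of order
$N$~\cite{Forster}, and $d=\Omega(N)$ for a random matrix~\cite{AFR}. The
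colorful Helly theorem~\cite{KM}, the fractional Helly theorem, and the
$(p,q)$-theorem~\cite{AKMM} all follow from a bound on the Leray number. Hence
an argument that uses only such properties of the $2n$ halfspaces of a
representation cannot prove a sign-rank lower bound above $O(\log^3N)$. This
extends the barrier of~\cite{Z} from the index and the list number to
Helly-type methods.

The next theorem concerns chain labels. A \emph{version} is a nonempty subset of
$C$.

\begin{theorem}[Chain labels]\label{thm:chain}
For every class $C$ of $m$ concepts on $n$ points there is a map $V\mapsto h_V$
from versions to $\{\pm1\}^n$ with two properties. If all rows of $V$ have sign
$s$ at $j$, then $h_V(j)=s$. Along any sequence
$V_1\supseteq V_2\supseteq\cdots$, the label $h_{V_i}$ changes
$O(\ln^4(4m)\ln^2(2n))$ times. In particular, the chain-label number satisfies
\[
 \chi^0(C)=O\bigl(\ln^4(4m)\ln^2(2n)\bigr).
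\]
\end{theorem}

Zhang asks whether $\chi^0(C)=O(\log m\log n)$. The bound in~\cite{Z} in terms
of the size of the matrix is linear, namely
$\min\{n+1,1+\lfloor m/2\rfloor\}$. Theorem~\ref{thm:chain} shows that the
growth is polylogarithmic. It does not decide the exact order.

\subsection{Obstacles}
Whether a set of literals is approximately satisfied by a distribution on rows
is the value of a zero-sum game. Such games have sparse \emph{approximately}
optimal strategies~\cite{Alt,LY}. A Helly-type statement needs exact
certificates, even for sets of literals whose value is arbitrarily close to the
threshold of acceptance. Sampling does not give these. Nor does it help to
choose a separate threshold for each literal: there are classes of polynomial
size on which every choice has Leray number
$\Omega(n^{4/15}/\ln^{2/3}n)$~\cite[Theorem 17.1]{Z}.

For chain labels the difficulty is independence of history. A learner with
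memory can keep a majority vote until the version has shrunk by a constant
factor, but its label is then not a function of the
version~\cite[Section 24.6]{Z}. Rounding a continuous encoding does give a
function of the version. A chain may, however, cross one rounding boundary many
times.

\subsection{Further results}
We perturb the rows instead of the thresholds. The resulting statement about
games is of independent interest. Let $\Delta_N$ be the simplex of probability
vectors on $[N]$. For a matrix $a\in[0,1]^{m\times N}$ and $x\in\Delta_N$, write
$a_c(x)=\sum_va_{cv}x_v$. Given \emph{bonuses} $\xi\in\R^m$, a \emph{best
response} to $x$ is a row maximizing $a_c(x)+\xi_c$.

\begin{theorem}[Few best responses]\label{thm:ties}
\textup{(i)} For every $a\in[0,1]^{m\times N}$ with $N\ge2$ and every
$\varepsilon\in(0,1]$, there are bonuses $\xi\in[0,\varepsilon)^m$ for which
every $x\in\Delta_N$ has at most $117\varepsilon^{-2}\ln^2(4m)\ln N$ best
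responses.

\textup{(ii)} For every large power of two $m$, there is a matrix with entries
in $\{0,1\}$, with $m$ rows and at most $m^3$ columns, such that for all bonuses
$\xi\in[0,1/8]^m$ some $x$ has $\Omega(\ln^3m/(\ln\ln m)^2)$ best responses.
\end{theorem}

Apply (i) to both players of an $N\times N$ bimatrix game with payoffs in
$[0,1]$. After a constant less than $\varepsilon$ is added to the payoffs of
each pure strategy, \emph{every exact} Nash equilibrium has supports of size
$O(\varepsilon^{-2}\log^3N)$. The theorem of Lipton, Markakis, and
Mehta~\cite{LMM} gives instead the existence of one sparse approximate
equilibrium.

Theorem~\ref{thm:main} also applies to Vietoris--Rips complexes. In a metric
space with $N\ge2$ points, let $K$ be generated by the closed balls of radius
$r$, and take $w=2$. Then $K'$ lies between the Rips complexes at scales $r$ and
$2r$, and its Leray number is $O(\log^3N)$.

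\subsection{Relation to earlier work}
Completions and chain labels, and their connections with list replicability, are
due to Zhang~\cite{Z}. We know of no earlier general bound on $\lc$ or $\chi^0$
that is subpolynomial for square matrices. Either of our bounds implies a
polylogarithmic bound on $\lr$, although not the sharp one of~\cite{Z}.
Tancer~\cite{Tancer} showed that particular complexes of bounded Leray number
cannot be represented by convex sets in bounded dimension.
Theorem~\ref{thm:main} concerns the converse task of finding a complex of small
Leray number above an arbitrary given one.

Random shifts of scores are used in network decomposition by Linial and
Saks~\cite{LS} and, with the exponential distribution, by Miller, Peng, and
Xu~\cite{MPX}. For one fixed $x$, the concentration of our Gibbs weights on few
rows is the low-temperature behavior of Derrida's random energy
model~\cite{Derrida}. We make it uniform in $x$ by Maurey's empirical
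method~\cite{Pisier}. The facial structure and contractibility of Pareto
frontiers are classical~\cite{ABB,Peleg}, and we reprove what we use.
Lemma~\ref{lem:encode} adapts the two-sided Gibbs model
of~\cite[Section 23]{Z} to weights with bonuses.

\subsection{Organization}
Section~\ref{sec:defs} gives the definitions, and Section~\ref{sec:overview}
outlines the proofs. Section~\ref{sec:gibbs} proves Theorem~\ref{thm:ties}(i).
Section~\ref{sec:pareto} proves Theorems~\ref{thm:main} and~\ref{thm:good},
Section~\ref{sec:chain} proves Theorem~\ref{thm:chain}, and
Section~\ref{sec:lower} proves Theorem~\ref{thm:ties}(ii).
Section~\ref{sec:open} lists open questions.

\section{Definitions and basic comparisons}\label{sec:defs}
A class is a nonempty set $C\subseteq\{\pm1\}^n$, $n\ge1$, whose $m$ members
are called rows. A \emph{literal} is a pair $(j,s)\in[n]\times\{\pm1\}$, and a
row $c$ satisfies it if $c_j=s$. The \emph{literal complex} $K(C)$ consists of
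the sets of literals satisfied by a common row. A \emph{completion} of $C$ is a
complex $K'\supseteq K(C)$ on the same vertices in which no face contains both
$(j,+)$ and $(j,-)$.

The \emph{Leray number} $\Ler(K)$ is the least $d\ge0$ such that all induced
subcomplexes of $K$ have zero reduced homology in degrees at least $d$, over
every field. A minimal nonface induces the boundary of a simplex, so it has at
most $\Ler(K)+1$ elements. This is Helly's theorem for $K$.

The nerve of a finite family of convex sets in $\R^d$ has Leray number at most
$d$. Together with~\cite[Theorem 14.3 and Section 15.3]{Z}, this gives
\[
 \lr(C)\le\max\{2,\lc(C)\}+1,\qquad \lc(C)\le\operatorname{signrk}(C).
\]

A \emph{closure} is the set of literals common to the rows of a version. Assign
to each closure a Boolean function satisfying it. The \emph{chain-label number}
$\chi^0(C)$ is the minimum, over such assignments, of the largest number of
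distinct functions on a chain of closures. One has
$\lr(C)\le\chi^0(C)$~\cite[Section 24.2]{Z}. A map $V\mapsto h_V$ as in
Theorem~\ref{thm:chain} gives an assignment: label a closure by $h_V$, where $V$
consists of all rows satisfying it. Increasing closures have decreasing
versions. So the last assertion of that theorem follows from the first two.

\section{Overview of the proofs}\label{sec:overview}
Give the rows independent exponential bonuses and form Gibbs weights at a
temperature of order $\varepsilon/\ln m$. For a fixed $x$, a few rows carry most
of the weight. We express this by an inequality that is linear in the weights
and their squares and fails with exponentially small probability. A union bound
proves it for all sparse $x$. Linearity lets us average it over the empirical
distributions of an arbitrary $x$.

Now regard the rows, shifted by their bonuses, as points of $\R^N$. The faces of
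their convex hull that are exposed by positive vectors are spanned by best
responses. So the Pareto frontier has low dimension. The hull retracts onto this
frontier without decreasing any coordinate. The convex sets $\{z_v\ge1\}$
therefore keep their intersection pattern on the frontier, and their nerve is
the completion.

For chain labels, we encode a version by Gibbs weights whose logarithms move
slowly compared with $\ln|V|$. Adding a multiple of $-\ln|V|$ makes each
logarithm monotone along chains, which prevents oscillation after rounding.
Only the few heavy rows affect the label.

\section{Gibbs weights with random bonuses}\label{sec:gibbs}
Fix $a\in[0,1]^{m\times N}$ with $N\ge2$, and $\varepsilon\in(0,1]$. Put
\begin{equation}\label{eq:par}
 \beta=\frac{3\ln(4m)}\varepsilon,\qquad
 k=13\beta^2\ln N=\frac{117\ln^2(4m)\ln N}{\varepsilon^2},\qquad
 Z_c(x)=e^{\beta(a_c(x)+\xi_c)}.
\end{equation}
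Note that $\beta\ge3\ln4>4.15$.

\begin{lemma}[One row]\label{lem:one}
Let $\Pr\{Y>y\}=y^{-1/3}$ for $y\ge1$. Then $\E\exp(bY-b^2Y^2)\le1$ for every
$b>0$.
\end{lemma}
\begin{proof}
The variable $bY$ has density $\frac13b^{1/3}z^{-4/3}$ on $[b,\infty)$. We must
show that
\[
 \int_b^\infty\bigl(e^{z-z^2}-1\bigr)z^{-4/3}\,dz\le0.
\]
The integrand is nonnegative on $(0,1]$ and nonpositive on $[1,\infty)$, which
settles the case $b\ge1$. For $b<1$ use $z-z^2\le\ln(1+z)$ on $[0,1]$ and
$z-z^2\le-2$ on $[2,\infty)$. The integral is then at most
\[
 \int_0^1z^{-1/3}\,dz-(1-e^{-2})\int_2^\infty z^{-4/3}\,dz
 =\frac32-3\cdot2^{-1/3}(1-e^{-2})<0.\qedhere
\]
\end{proof}

\begin{proposition}[Uniform concentration on few rows]\label{prop:few}
Let the $\xi_c$ be independent exponential variables of rate $\beta/3$. With
probability at least $1/2$, all $\xi_c$ are less than $\varepsilon$ and
\begin{equation}\label{eq:few}
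 \Bigl(\sum_cZ_c(x)\Bigr)^2\le k\sum_cZ_c(x)^2
 \qquad\text{for every }x\in\Delta_N.
\end{equation}
\end{proposition}
\begin{proof}
\proofstep{The size of the bonuses.}
We have $\Pr\{\xi_c\ge\varepsilon\}=1/(4m)$. So with probability at least $3/4$
all bonuses are less than $\varepsilon$. In that case
$1\le Z_c(x)\le e^{2\beta}$ for all $c$ and $x$.

\proofstep{Sparse strategies.}
Put $t=\lceil\beta^2\rceil$ and $\Lambda=t\ln N+\ln(16\beta)$. Let $\tilde x$ be
the empirical distribution of a sequence of $t$ columns, and let $\rho=2^{-i}$
for an integer $i$ with $1\le i\le4\beta$. The variables $e^{\beta\xi_c}$ are
independent and have the law in Lemma~\ref{lem:one}. That lemma and Markov's
inequality show that
\begin{equation}\label{eq:sparse}
 \sum_c\bigl(\rho Z_c(\tilde x)-\rho^2Z_c(\tilde x)^2\bigr)\le\Lambda
\end{equation}
fails with probability at most $e^{-\Lambda}$. There are at most
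$4\beta N^t=e^\Lambda/4$ pairs $(\tilde x,\rho)$. So with probability at least
$3/4$, inequality~\eqref{eq:sparse} holds for all of them. Fix bonuses for which
this event and the preceding one both occur.

\proofstep{Arbitrary strategies.}
Let $x\in\Delta_N$, and let $\tilde x$ be the empirical distribution of $t$
independent draws from $x$. Then $a_c(\tilde x)$ is an average of $t$
independent $[0,1]$-valued variables with mean $a_c(x)$. Jensen's inequality and
Hoeffding's lemma give
\[
 \E Z_c(\tilde x)\ge Z_c(x),\qquad
 \E Z_c(\tilde x)^2\le e^{\beta^2/(2t)}Z_c(x)^2\le2Z_c(x)^2.
\]
Write $S_1=\sum_cZ_c(x)$ and $S_2=\sum_cZ_c(x)^2$. Averaging~\eqref{eq:sparse}
yields $\rho S_1-2\rho^2S_2\le\Lambda$ for each permitted $\rho$.

\proofstep{The choice of scale.}
The ratio $R=S_2/S_1$ lies in $[1,e^{2\beta}]$. Choose an integer $i$ with
$3R\le2^i\le6R$. Then $1\le i\le\log_2(6e^{2\beta})\le4\beta$, so $\rho=2^{-i}$
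is permitted. The number $\sigma=\rho R$ lies in $[1/6,1/3]$, and hence
\[
 \Lambda\ge\rho S_1-2\rho^2S_2=\sigma(1-2\sigma)\frac{S_1^2}{S_2}
 \ge\frac{S_1^2}{9S_2}.
\]
Since $\beta>4.15$ and $N\ge2$, we have $t\le1.06\beta^2$ and
$\ln(16\beta)\le\beta^2/4\le0.37\beta^2\ln N$. Therefore $9\Lambda\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}\textup{(i)}]
Take bonuses from Proposition~\ref{prop:few}, fix $x$, and let
$Z^*=\max_cZ_c(x)$. Since $\sum_cZ_c(x)^2\le Z^*\sum_cZ_c(x)$,
inequality~\eqref{eq:few} gives $\sum_cZ_c(x)\le kZ^*$. Each best response
contributes $Z^*$ to this sum.
\end{proof}

\section{From Pareto frontiers to completions}\label{sec:pareto}
\subsection{A low-dimensional retract}
Take bonuses as in Theorem~\ref{thm:ties}(i), and put $D=\lfloor k\rfloor-1$.
Define
\[
 z_c=(a_{cv}+\xi_c)_{v\in[N]},\qquad
 P=\operatorname{conv}\{z_c:c\in[m]\}\subseteq\R^N.
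\]
Order $\R^N$ coordinatewise, and let $M$ be the set of maximal points of $P$,
its Pareto frontier.

\begin{lemma}[The frontier]\label{lem:frontier}
The set $M$ is a union of faces of $P$, each the convex hull of at most $D+1$ of
the points $z_c$. There is a continuous retraction $r:P\to M$ with $r(z)\ge z$
for every $z\in P$.
\end{lemma}
\begin{proof}
For $z\in P$ put $P(z)=\{z'\in P:z'\ge z\}$.

\proofstep{The faces.}
Let $z\in M$. Then $P(z)=\{z\}$, so $z$ maximizes $\langle\mathbf1,\cdot\rangle$
on $P(z)$. Linear programming duality gives multipliers $\lambda\ge0$ for the
constraints $z'\ge z$ such that $z$ maximizes
$\langle\mathbf1+\lambda,\cdot\rangle$ on $P$. Normalize $\mathbf1+\lambda$ to a
vector $x\in\Delta_N$. All its entries are positive, so the whole face of $P$
maximizing $\langle x,\cdot\rangle$ lies in $M$. Since
$\langle x,z_c\rangle=a_c(x)+\xi_c$, this face is the convex hull of the points
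$z_c$ with $c$ a best response to $x$. There are at most $D+1$ such rows.

\proofstep{The retraction.}
Let $r(z)$ maximize $\sum_v\ln(1+z'_v)$ over $z'\in P(z)$. This function is
strictly concave, so the maximizer is unique. It is strictly increasing in each
coordinate, so $r(z)\in M$. Clearly $r(z)\ge z$, with equality on $M$. The
nonempty polytopes $P(z)$ have a fixed constraint matrix and a right-hand side
affine in $z$. By Hoffman's bound~\cite{Hoffman} they depend continuously on $z$
in the Hausdorff metric. Compactness and uniqueness of the maximizer then make
$r$ continuous.
\end{proof}

\subsection{Proof of the completion theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F_1,\ldots,F_m$ generate $K$. Apply the construction above with
$\varepsilon=1/w$, and with $a_{cv}=1$ if $v\in F_c$ and $a_{cv}=0$ otherwise.
Then $D$ has the value in the theorem. For $S\subseteq[N]$ put
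\[
 P_S=\{z\in P:z_v\ge1\text{ for all }v\in S\},\qquad M_S=M\cap P_S,
\]
write $M_v=M_{\{v\}}$, and define
\[
 K'=\{S\subseteq[N]:P_S\ne\varnothing\}.
\]

\proofstep{The small faces.}
If $S\subseteq F_c$, then $z_c\in P_S$. Thus $K\subseteq K'$. Conversely, let
$|S|\le w$ and $\sum_cq_cz_c\in P_S$, where $q$ is a probability vector. For
$v\in S$,
\[
 \sum_{c:\,v\notin F_c}q_c\le\sum_cq_c\xi_c<\frac1w.
\]
By a union bound, some $F_c$ contains all of $S$. So $S\in K$.

\proofstep{Contractible intersections.}
Since $r(z)\ge z$, the map $r$ restricts to a retraction of $P_S$ onto $M_S$.
Hence $M_S$ is nonempty exactly when $S\in K'$. In that case it is a retract of
a convex set, so it is contractible. In particular $M=M_\varnothing$ is
contractible.

Cut the faces of $M$ by the hyperplanes $z_v=1$, and triangulate the resulting
polyhedral complex. This makes $M$ a simplicial complex of dimension at most
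$D$ in which each $M_v$ is a subcomplex. The nerve of the family $(M_v)$ is
$K'$.

\proofstep{The Leray number.}
Let $W\subseteq[N]$ and $X=\bigcup_{v\in W}M_v$. A finite union of subcomplexes
whose nonempty intersections are contractible is homotopy equivalent to its
nerve~\cite[Theorem 10.6]{Bjorner}. So the induced subcomplex $K'[W]$ is
homotopy equivalent to $X$. The homology of $X$ vanishes above degree $D$. A
$D$-cycle of $X$ is also a $D$-cycle of $M$, and it is zero because $M$ is
contractible and has no $(D+1)$-simplices. Therefore $\Ler(K')\le D$.

\proofstep{The facets.}
If $S$ is a facet of $K'$, then $M_S$ contains a vertex $z$ of the polyhedral
complex, and $S=\{v:z_v\ge1\}$. Such a vertex is determined by a face of $P$
contained in $M$ and by at most $D$ of the hyperplanes. There are at most
$m^{D+1}(N+1)^D$ choices.

\proofstep{Classes.}
Take $K=K(C)$, $N=2n$, and $w=2$. Then $K'$ has the same vertices and edges as
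$K(C)$, so it is a completion, and $D<468\ln^2(4m)\ln(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:good}]
Use the triangulated complex $M$ from the last step above. Embed it piecewise
linearly in $\R^{2D+1}$. After subdivision, it is a subcomplex of a
triangulation $\mathcal T$ of $\R^{2D+1}$.

For a subcomplex $X$ of $\mathcal T$, let $U(X)$ be its open star in the
barycentric subdivision. This is the union of the open simplices given by those
chains of $\mathcal T$ whose least member lies in $X$. Hence
$U(X)\cap U(X')=U(X\cap X')$. The set $U(X)$ is open, and it deformation
retracts onto $X$ by shrinking the barycentric coordinates outside $X$ to zero.

Put $U_{j,s}=U(M_{(j,s)})$ and $p_c=r(z_c)$. An intersection of these open sets
has the form $U(M_S)$, so it is empty or contractible. It is empty when $S$
consists of two opposite literals. If $c_j=s$, then
$p_c\in M_{(j,s)}\subseteq U_{j,s}$.
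\end{proof}

\section{Monotone counters and chain labels}\label{sec:chain}
Fix a class $C$. Let $a$ have one column for each of the $N=2n$ literals, with
$a_{cv}=1$ if $c$ satisfies $v$ and $a_{cv}=0$ otherwise. Take
$\varepsilon=1/20$ in~\eqref{eq:par}, fix bonuses from
Proposition~\ref{prop:few}, and put $\gamma=25\ln N$. Define
\[
 G(x)=\frac1{2\beta}\ln\sum_cZ_c(x)^2,\qquad
 q_c(x)=\frac{Z_c(x)^2}{\sum_{c'}Z_{c'}(x)^2},\qquad
 g_v(x)=\sum_cq_c(x)a_{cv}.
\]
The function $G$ is convex with gradient $g$. Inequality~\eqref{eq:few} says
that
\begin{equation}\label{eq:root}
 \sum_c\sqrt{q_c(x)}\le\sqrt k\qquad(x\in\Delta_N).
\end{equation}

\subsection{A stable encoding of versions}
For a version $V$, let $y_v(V)$ be the fraction of its rows that satisfy $v$,
and put $\tau(V)=\ln(m/|V|)$. With $H$ denoting Shannon entropy, let $x(V)$
minimize
\[
 G(x)-\langle x,y(V)\rangle-H(x)/\gamma\qquad\text{over }x\in\Delta_N.
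\]
The entropy term makes the minimizer unique and interior. Its optimality
condition is
\begin{equation}\label{eq:opt}
 x_v\ \propto\ \exp\bigl(\gamma(y_v(V)-g_v(x))\bigr).
\end{equation}

\begin{lemma}[Accuracy and stability]\label{lem:encode}
\textup{(a)} If every row of $V$ satisfies $v$, then $g_v(x(V))\ge9/10$.

\textup{(b)} If $V'\subseteq V$, then
$\|x(V')-x(V)\|_1\le\gamma\,(\tau(V')-\tau(V))$.
\end{lemma}
\begin{proof}
Write $x,y,g,q$ for the quantities at $V$, and use primes at $V'$.

\proofstep{Accuracy.}
The number $\langle x,y\rangle$ is the average of $a_c(x)$ over $V$. Since the
bonuses are nonnegative,
\[
 \langle x,y\rangle\le G(x)
 =\langle x,g\rangle+\sum_cq_c\xi_c+\frac{H(q)}{2\beta}
 \le\langle x,g\rangle+\varepsilon+\frac\varepsilon6.
\]
By~\eqref{eq:opt},
\[
 \max_v(y_v-g_v)\le\frac1\gamma\ln\sum_ve^{\gamma(y_v-g_v)}
 =\langle x,y-g\rangle+\frac{H(x)}\gamma
 \le\frac7{120}+\frac1{25}<\frac1{10}.
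\]
A literal common to $V$ has $y_v=1$, which proves (a).

\proofstep{Stability.}
Convexity of $G$ gives $\langle x-x',g-g'\rangle\ge0$. Pinsker's inequality
and~\eqref{eq:opt} therefore give
\[
 \|x-x'\|_1^2\le\langle x-x',\ln x-\ln x'\rangle
 =\gamma\langle x-x',(y-y')-(g-g')\rangle
 \le\gamma\|x-x'\|_1\|y-y'\|_\infty.
\]
Finally, $\|y-y'\|_\infty\le1-|V'|/|V|\le\tau(V')-\tau(V)$.
\end{proof}

\subsection{Proof of the chain-label bound}
\begin{proof}[Proof of Theorem~\ref{thm:chain}]
\proofstep{The counters.}
For a version $V$, with $x=x(V)$, define integers
\[
 u_c(V)=\bigl\lfloor2\ln Z_c(x)+\beta\gamma\,\tau(V)\bigr\rfloor,\qquad
 u(V)=\bigl\lfloor2\beta G(x)+\beta\gamma\,\tau(V)\bigr\rfloor.
\]
Let $V'\subseteq V$. The entries of $a$ lie in $[0,1]$, so
$|a_c(x')-a_c(x)|\le\frac12\|x'-x\|_1$. By Lemma~\ref{lem:encode}(b), each
$2\ln Z_c$ changes by at most $\beta\gamma(\tau(V')-\tau(V))$ in absolute value.
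The same then holds for $2\beta G=\ln\sum_cZ_c^2$. Hence $u$ and all the $u_c$
are nondecreasing along every decreasing sequence of versions.

\proofstep{The label.}
Put $\lambda=\lceil\ln(100ek)\rceil$ and
$\ell_c(V)=\max\{0,u_c(V)-u(V)+\lambda\}$. Call a row of $C$ \emph{active} if
$\ell_c(V)>0$. It need not belong to $V$. Define
\[
 h_V(j)=\operatorname{sign}\sum_{c\text{ active}}e^{\ell_c(V)}c_j,
 \qquad\operatorname{sign}0=+1.
\]
With $q=q(x(V))$ we have $|u_c-u-\ln q_c|<1$. An active row therefore satisfies
\begin{equation}\label{eq:weights}
 e^{\lambda-1}q_c<e^{\ell_c}<e^{\lambda+1}q_c,
\end{equation}
and an inactive row satisfies $q_c<e^{1-\lambda}\le1/(100k)$.

\proofstep{Consistency.}
By~\eqref{eq:root}, the inactive rows have total $q$-mass at most
$(100k)^{-1/2}\sum_c\sqrt{q_c}\le1/10$. Suppose all rows of $V$ have sign $s$ at
$j$. By Lemma~\ref{lem:encode}(a), the rows with $c_j=-s$ have $q$-mass at most
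$1/10$. So the active rows with $c_j=s$ have $q$-mass at least $8/10$.
By~\eqref{eq:weights},
\[
 s\sum_{c\text{ active}}e^{\ell_c}c_j\ge0.8\,e^{\lambda-1}-0.1\,e^{\lambda+1}>0,
\]
because $e^2<8$. Thus $h_V(j)=s$.

\proofstep{The number of changes.}
Using $\ell\le e^{\ell/2}$, \eqref{eq:weights}, and~\eqref{eq:root}, we obtain
for every version
\[
 \sum_c\ell_c\le e^{(\lambda+1)/2}\sum_c\sqrt{q_c}\le10e^{3/2}k<45k.
\]
Consider a part of a decreasing sequence on which $u$ is constant. Every
$\ell_c$ is nondecreasing there, and the label depends only on the integers
$\ell_c$. So each change of label increases $\sum_c\ell_c$ by at least one, and
this part has fewer than $45k$ changes.

The counter $u$ is nondecreasing and lies in $[0,3\beta+\beta\gamma\ln m]$. It
therefore splits the sequence into at most $\beta\gamma\ln(4m)$ such parts. The
total number of changes is at most
\[
 (45k+1)\,\beta\gamma\ln(4m)=O\bigl(\ln^4(4m)\ln^2(2n)\bigr).\qedhere
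\]
\end{proof}

\section{A lower bound for row bonuses}\label{sec:lower}
We show that the cubic order in Theorem~\ref{thm:ties}(i) cannot be lowered by a
better choice of bonuses. One family of columns isolates a set of rows whose
largest bonuses are nearly equal. A second family then favors spread mixtures
over sparse ones.

\begin{proof}[Proof of Theorem~\ref{thm:ties}\textup{(ii)}]
Let $m=2^b$ with $b$ large, and let $\kappa>0$ be a small absolute constant. In
this proof put
\[
 k=\Bigl\lfloor\frac{\kappa b^3}{\ln^2b}\Bigr\rfloor,\quad k'=256k,\quad
 p=\lfloor b/8\rfloor,\quad\delta=\sqrt{\frac p{8k}},\quad
 s=\lceil\log_2(16k')\rceil.
\]

\proofstep{The random columns.}
Let $\sigma$ be uniform in $\{\pm1\}^m$. Let $q$ be a probability vector
supported on at most $k$ rows, and let $\bar q$ be uniform on some $k'$ rows.

Split the support of $q$ into $p$ blocks of size at most $2k/p$. On a block of
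mass $\omega$, the Euclidean norm of $q$ is at least $2\omega\delta$. The fourth
moment of a Rademacher sum is at most three times its squared variance. So the
Paley--Zygmund inequality and symmetry show that this block contributes at most
$-\omega\delta$ to $\langle q,\sigma\rangle$ with probability at least $3/32$.
By independence, $\Pr\{\langle q,\sigma\rangle\le-\delta\}\ge16^{-p}$.
Hoeffding's inequality gives
$\Pr\{\langle\bar q,\sigma\rangle<-\delta/2\}\le e^{-k'\delta^2/8}=e^{-4p}$.
Therefore the event
\begin{equation}\label{eq:event}
 \langle q,\sigma\rangle\le-\delta,\qquad
 \langle\bar q,\sigma\rangle\ge-\delta/2
\end{equation}
has probability at least $\frac1216^{-p}\ge\frac12m^{-1/2}$.

Halfspaces cut out at most $2^{(k+1)^2}$ subsets of $\{\pm1\}^k$. So there are
at most $m^{k+k'}2^{(k+1)^2}=2^{O(b^6)}$ events of the form~\eqref{eq:event}.
Each is missed by $m$ independent samples with probability at most
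$e^{-\sqrt m/2}$. Fix $m$ sign vectors that meet all these events, and include
the column $(\mathbf1+\sigma)/2$ for each of them.

\proofstep{The selecting columns.}
Identify the rows with the field of order $m$. For $0\le j\le b$ fix a subset
$H_j$ of size $2^{b-j}$. For all field elements $\alpha,\alpha'$ and all $j$,
include the indicator of $T=\{c:\alpha c+\alpha'\in H_j\}$ as a column. For
uniform $\alpha,\alpha'$, the events $c\in T$ are pairwise independent and have
probability $2^{-j}$. The matrix has at most $m+(b+1)m^2\le m^3$ columns.

\proofstep{A set with nearly equal top bonuses.}
Let $\xi\in[0,1/8]^m$, and list the bonuses as
$\xi_{(1)}\ge\cdots\ge\xi_{(m)}$. By the pigeonhole principle, there is an
integer $i\ge0$ with $i+s\le b$ and
\[
 \xi_{(2^i)}-\xi_{(2^{i+s})}\le\frac1{8\lfloor b/s\rfloor}\le\frac s{4b}.
\]
Choose $T$ at random with $j=i+2$. With probability at least $3/4$ it misses the
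first $2^i$ rows of the list. The number of its members among the first
$2^{i+s}$ rows has mean at least $4k'$. By Chebyshev's inequality, this number
is at least $k'$ with probability greater than $1/2$. So there are a selecting
set $T$ and a subset $U\subseteq T$ with
\[
 |U|=k',\qquad\max_{c\in T}\xi_c-\min_{c\in U}\xi_c\le\frac s{4b}.
\]

\proofstep{Many best responses.}
Let $\bar q$ be uniform on $U$, and let $\Sigma$ consist of those fixed sign
vectors with $\langle\bar q,\sigma\rangle\ge-\delta/2$. Consider the zero-sum
game with rows $c\in T$, columns $\sigma\in\Sigma$, and payoff
$\xi_c+(1+\sigma_c)/8$ to the row player. Let $q$ and $x'$ be optimal
strategies.

Let $x$ put mass $3/4$ on the indicator of $T$ and distribute mass $1/4$
according to $x'$. A row outside $T$ scores at most $3/8$ against $x$. A row in
$T$ scores $3/4$ plus its payoff against $x'$. Hence every row in the support of
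$q$ is a best response to $x$.

Suppose $x$ has at most $k$ best responses. Then~\eqref{eq:event} supplies
$\sigma\in\Sigma$ with $\langle q,\sigma\rangle\le-\delta$. The strategy $q$
guarantees at least as much as $\bar q$, so
\[
 \min_{c\in U}\xi_c+\frac{1-\delta/2}8\le\max_{c\in T}\xi_c+\frac{1-\delta}8.
\]
Thus $\delta\le4s/b$, that is, $k\ge pb^2/(128s^2)$. Since $s=O(\ln b)$, this
fails when $\kappa$ is small enough. So $x$ has more than $k$ best responses.
\end{proof}

\section{Summary and open questions}\label{sec:open}
Every sign matrix has a completion of polylogarithmic Leray number, and a
labeling with polylogarithmically many changes along chains. Thus two sufficient
conditions for small list replicability hold for all matrices. The polynomial
sign rank of Hadamard and random matrices is not visible to Helly-type theorems
that depend only on the Leray number.

The exact orders remain open. On $N\times N$ matrices, the largest value of
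$\lc$ lies between the orders $\log^2N$ and $\log^3N$, and that of $\chi^0$
between $\log^2N$ and $\log^6N$. Theorem~\ref{thm:ties}(ii) shows that the first
gap cannot be closed by a general bound on the number of best responses under
row bonuses.

The facets of our completion may leave some coordinates undefined. Is every
class contained in a \emph{total} class whose literal complex has
polylogarithmic Leray number, or in an ample class of polylogarithmic VC
dimension? Our labels may also change while they are still consistent. Is there
a polylogarithmic bound for the conservative labels of~\cite[Section 25]{Z},
which change only when contradicted?

\end{document}
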